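\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\KL}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mpm}{\mathcal{M}_{\pm}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{Minimax Error Tails and $L_p$ Rates for\\
Max-Norm Constrained 1-Bit Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $d_1\times d_2$ matrix with max-norm at most $R$ from $n$ binary observations at locations drawn from an arbitrary unknown distribution. Cai and Zhou (2013) obtained the rate $R\sqrt{d/n}$, $d=d_1+d_2$, for the squared weighted $L_2$ error. We construct an estimate that attains this rate for the squared weighted $L_p$ error, for all $p<4$. The fraction of entries on which it errs by a constant is of order $(R^2d/n)\log(n/(R^2d))$, nearly the square of the earlier guarantee. Matching lower bounds show that the tail of its error is minimax at every level, for every continuous strictly monotone link. We also determine the minimax $L_p$ rates for all $1\le p<\infty$, including the logarithmic factor at the critical exponent $p=4$. The constrained maximum likelihood estimate provably misses these rates for every $p>2$. The results are statistical: we do not give a polynomial time algorithm.
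\end{abstract}

\noindent{\bf Keywords:} 1-bit matrix completion, $L_p$ loss, max-norm, minimax rate, multiscale testing, non-uniform sampling, trace-norm.

\section{Introduction}

Recommender systems and surveys often record one bit per response, for a small and unevenly spread set of user--item pairs. Davenport {\it et al.} (2014) modelled such data by a matrix $M^*\in\br^{d_1\times d_2}$ and a link function $F$, a response at $(k,l)$ being positive with probability $F(M^*_{k,l})$. They estimated $M^*$ under uniform sampling and a trace-norm constraint. Cai and Zhou (2013) used a max-norm constraint instead and allowed any sampling distribution $\Pi=\{\pi_{kl}\}$. Their main result \cite[Theorem 3.1]{CZ} states that if $\|M^*\|_\infty\le\alpha$, $\|M^*\|_{\max}\le R$ and $2<n\le d_1d_2$, then the constrained maximum likelihood estimate $\hat M_{\max}$ satisfies
\begin{equation}\label{cz}
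\sum_{k,l}\pi_{kl}(\hat M_{\max}-M^*)_{k,l}^2\le C\beta_\alpha\bigg\{L_\alpha R\sqrt{\frac dn}+U_\alpha\sqrt{\frac{\log(4/\delta)}n}\bigg\}
\end{equation}
with probability at least $1-\delta$. Here $d=d_1+d_2$ and, with $v=F(1-F)$,
\[
\beta_\alpha=\sup_{|x|\le\alpha}\frac{v(x)}{F'(x)^2},\qquad
L_\alpha=\sup_{|x|\le\alpha}\frac{|F'(x)|}{v(x)},\qquad
U_\alpha=\sup_{|x|\le\alpha}\log\frac1{v(x)}.
\]
They also showed that the order $R\sqrt{d/n}$ is minimax for this loss.

A bound on the mean squared error does not say how the error is spread over the entries. Fix the link, take $\alpha=1$, and suppose that $\zeta=R^2d/n$ is small. Then \eqref{cz} permits an error of size $\zeta^{1/4}$ on all entries. It equally permits an error of constant size on a fraction $\sqrt\zeta$ of them. The second kind of error matters most when the affected entries belong to users or items that are seldom observed.

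We show that only the first kind is unavoidable. We construct one estimate $\hat M$, using no knowledge of $\Pi$, such that with high probability
\begin{equation}\label{introtail}
\Pi\big(|\hat M-M^*|>t\big)\lesssim\frac{\zeta}{t^4}\log\Big(1+\frac{t^4}{\zeta}\Big)\quad\mbox{for all }t>0.
\end{equation}
Chebyshev's inequality and \eqref{cz} give only $\sqrt\zeta/t^2$. The bound \eqref{introtail} is minimax at each level, logarithm included, and integrating it recovers the rate in \eqref{cz}. The same estimate attains the minimax rate for the weighted mean $p$-th power of the error, which we show to be
\[
\zeta^{p/4}\quad\mbox{if }1\le p<4,\qquad\qquad \zeta\log(1/\zeta)\quad\mbox{if }4\le p<\infty .
\]

A new estimate is necessary, since $\hat M_{\max}$ can make errors of constant size on a fraction of order $\sqrt\zeta$, even for a rank-one matrix under uniform sampling. The max-norm is also necessary: over the corresponding trace-norm ball every estimate makes such errors. The improvement has a computational cost. Direct evaluation of our criterion takes exponential time, whereas $\hat M_{\max}$ solves a convex program for log-concave noise.

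Section~\ref{sec:pre} collects notation and tools. Section~\ref{sec:main} defines the estimate, states the upper and lower bounds, and compares them with earlier work. Section~\ref{sec:comp} concerns computation and Section~\ref{sec:disc} contains a short discussion. The proofs are in Section~\ref{sec:proof}.

\section{Notations and Preliminaries}\label{sec:pre}

{\sc Notation.} We write $[m]=\{1,\dots,m\}$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_p$ depends only on $p$. For a matrix $A$, let $\|A\|_\infty=\max_{k,l}|A_{k,l}|$ and
\[
\Pi(|A|>t)=\sum_{k,l}\pi_{kl}\one\{|A_{k,l}|>t\},\qquad
\|A\|_{p,\Pi}^p=\sum_{k,l}\pi_{kl}|A_{k,l}|^p .
\]
Our bounds are expressed through
\[
\Psi(z)=z\log(1+1/z),\qquad z>0 .
\]
This function is increasing and concave, and
\begin{equation}\label{psi}
(1\wedge z)\log2\le\Psi(z)\le1\wedge2\sqrt z,\qquad \Psi(az)\le a\Psi(z)\quad(a\ge1).
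\end{equation}

\subsection{Max-norm and trace-norm}

Let $\|U\|_{2,\infty}$ be the largest Euclidean norm of a row of $U$. The two norms are
\[
\|M\|_{\max}=\min_{M=UV^T}\|U\|_{2,\infty}\|V\|_{2,\infty},\qquad
\|M\|_*=\min_{M=UV^T}\|U\|_F\|V\|_F .
\]
The parameter spaces of \cite{CZ} and \cite{DP} are, respectively,
\begin{align*}
K_{\max}&=\{M:\|M\|_\infty\le\alpha,\ \|M\|_{\max}\le R\},\\
K_*&=\{M:\|M\|_\infty\le\alpha,\ \|M\|_*\le R\sqrt{d_1d_2}\}.
\end{align*}
Since $\|M\|_\infty\le\|M\|_{\max}$, we assume $\alpha\le R$ throughout. For $R=\alpha\sqrt r$, both spaces contain all matrices of rank at most $r$ with entries in $[-\alpha,\alpha]$. Put
\[
\zeta=\frac{R^2d}{\alpha^2n},\qquad \Lambda=\log(e+1/\zeta),\qquad B=4R .
\]

Let $\Mpm$ be the set of the $2^{d-1}$ rank-one sign matrices. By Grothendieck's inequality, the unit max-norm ball lies in $K_G\,{\rm conv}(\Mpm)$ with $K_G<2$; see \cite{SS}. Hence for each difference $\Delta$ of two elements of $K_{\max}$ there is a probability distribution $q$ on $\Mpm$ with
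\begin{equation}\label{groth}
\Delta=B\,\e_{A\sim q}A .
\end{equation}

\subsection{Relative entropy and exponential moments}

Write $\KL(Q\|\nu)$ for the Kullback--Leibler divergence between distributions on a finite set. For every function $f$ and every $Q$, Jensen's inequality gives
\begin{equation}\label{dv}
\log\e_\nu e^f\ge\e_Qf-\KL(Q\|\nu).
\end{equation}
For a bounded random variable $W\le1$, the inequality $e^x\le1+x+x^2$ $(x\le1)$ gives
\begin{equation}\label{mgf}
\e e^W\le\exp(\e W+\e W^2).
\end{equation}

\subsection{Discrepancy}

We make the following assumption on the link throughout.

\medskip\noindent
{\bf Condition M.} On $[-\alpha,\alpha]$, $F$ is continuous and strictly increasing, with values in $(0,1)$.
\medskip

A decreasing link is handled by reversing the labels. This covers the links of \cite{CZ}, which are differentiable maps $\br\to[0,1]$ with $F'\ne0$ on $[-\alpha,\alpha]$. Whenever $\beta_\alpha$ appears, we assume in addition that $F$ is differentiable and $\beta_\alpha<\infty$.

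Let $d_H^2(a;b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. The link enters our results through the modulus
\[
h(t)=\min_{-\alpha\le x\le\alpha-t}d_H^2\big(F(x);F(x+t)\big),\qquad 0<t\le2\alpha .
\]

\begin{lemma}\label{lem:link}
The function $h$ is nondecreasing, $0<h\le2$, and the following hold.
\begin{enumerate}
\item[\rm(i)] If $x,x'\in[-\alpha,\alpha]$, $|x-x'|\ge t$ and $\tau=\sqrt{h(t)/2}$, then
$|F(x)-F(x')|\ge\tau\big(\tau\vee\sqrt{v(x')}\big)$.
\item[\rm(ii)] $h(t)\le3t^2/\alpha^2$. If $\beta_\alpha<\infty$, then $h(t)\ge t^2/(8\beta_\alpha)$ and $\alpha^2\le3\beta_\alpha$.
\item[\rm(iii)] If $t\le\alpha/2$, there are $x_0,x_1\in[-\alpha,\alpha]$ with $|x_1-x_0|=t$ and
$\{F(x_1)-F(x_0)\}^2/v(x_0)\le5h(t)\le1$.
\end{enumerate}
\end{lemma}

The lower bound on $h$ in (ii) is Lemma 2 of \cite{DP}. A proof of all parts is in Section~\ref{pf:link}.

\section{Max-Norm Constrained Multiscale Estimate}\label{sec:main}

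\subsection{Observation model}

We observe i.i.d.\ pairs $(X_s,Y_s)$, $s\in[n]$. The location $X_s\in[d_1]\times[d_2]$ has distribution $\Pi$, and the label $Y_s\in\{\pm1\}$ satisfies
\[
\p(Y_s=1\mid X_s)=F(M^*_{X_s}).
\]
As in \cite{CZ}, $F$, $\alpha$ and $R$ are known and $\Pi$ is not. A location drawn twice receives independent labels. The bound \eqref{cz} also has to be read in this way, since otherwise a point mass $\Pi$ would yield a single bit for every $n$.

The rate at level $t\in(0,2\alpha]$ is governed by
\[
z(t)=\frac{R^2d}{n\,t^2h(t)}\qquad\mbox{and}\qquad z_\delta(t)=\frac{R^2d+\alpha^2\log(1/\delta)}{n\,t^2h(t)} .
\]

\subsection{The multiscale estimate}

The likelihood sums over all observations. It can therefore accept large errors on a small set in return for a slightly better fit to the noise elsewhere. We prevent this by testing the residuals on many subsets, with one family of subsets for each size of error.

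\medskip\noindent{\it Levels.}
Let $t_j=2^{-j}\alpha$ and $\J=\{j\ge1:z(t_j)\le1\}$. This is a finite, possibly empty, initial segment of the positive integers. For $j\in\J$ set
\[
\tau_j=\sqrt{h(t_j)/2},\qquad \eta_j=z(t_j)/4,\qquad k_j=\big\lceil2(B/t_j)^2\log(1/\eta_j)\big\rceil,
\]
and define the truncated Pearson residual
\begin{equation}\label{resid}
\psi_j(y,x)=\frac{\tau_j\,(\one\{y=1\}-F(x))}{\tau_j\vee\sqrt{v(x)}} .
\end{equation}

\noindent{\it Signed subsets.}
For a matrix $N$, let $\sigma_j(N)\in\{-1,0,1\}^n$ have coordinates ${\rm sign}(N_{X_s})\one\{|N_{X_s}|>2t_j\}$. Given the locations, we define two distributions on $\{-1,0,1\}^n$.

The first, $\nu_j'$, is the law of $\sigma_j(N)$ for
\begin{equation}\label{maurey}
N=\frac{B}{k_j}(A_1+\dots+A_{k_j}),
\end{equation}
where the $A_i$ are independent and uniform on $\Mpm$.

The second is needed only for the sharp bound at $p=4$. For $\theta\in\br^n$, define a distribution on $\Mpm$ and a matrix by
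\[
q_\theta(A)\propto\exp\Big(\sum_{s=1}^n\theta_sA_{X_s}\Big),\qquad N^\theta=B\,\e_{A\sim q_\theta}A .
\]
Let $\omega=e^{-\Lambda}$. Let $w^{(1)},w^{(2)},\ldots\in\mathbb Z^n$ have i.i.d.\ coordinates, equal to $m\in\mathbb Z$ with probability $\frac{1-\omega}{1+\omega}\omega^{|m|}$. Then $\nu_j''$ is the law of $\sigma_j(N^\theta)$ for $\theta=B^{-1}\sum_{i\le j}t_iw^{(i)}$.

Put $\nu_j=(\nu_j'+\nu_j'')/2$. This distribution does not depend on the labels.

\medskip\noindent{\it The estimate.} Define
\begin{equation}\label{est}
\begin{aligned}
T_j(M)&=\e_{g\sim\nu_j}\exp\bigg\{\frac1{10}\sum_{s=1}^ng_s\psi_j(Y_s,M_{X_s})-\frac{\tau_j^2}{100}\|g\|_1\bigg\},\\
\hat M&\in\argmin_{M\in K_{\max}}\ \sum_{j\in\J}2^{-j}T_j(M).
\end{aligned}
\end{equation}
A minimizer exists by compactness, and the results below hold for every minimizer. The estimate does not depend on $\Pi$, on the confidence level or on the loss.

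\subsection{Upper bounds}

\begin{theorem}\label{thm:tail}
Suppose that Condition M holds and $M^*\in K_{\max}$. For every $\Pi$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{tail}
\Pi\big(|\hat M-M^*|>10t\big)\le C\,\Psi\big(z_\delta(t)\big)\quad\mbox{simultaneously for all }0<t\le2\alpha .
\end{equation}
\end{theorem}

When $\beta_\alpha<\infty$, put
\[
\eps=\frac{\beta_\alpha\{R^2d+\alpha^2\log(1/\delta)\}}{n}.
\]
By Lemma~\ref{lem:link}(ii) and \eqref{psi}, the bound \eqref{tail} then implies
\begin{equation}\label{tail2}
\Pi\big(|\hat M-M^*|>t\big)\le C\,\Psi(\eps/t^4)\quad\mbox{for all }t>0 .
\end{equation}
Integrating \eqref{tail2} against $t^3\,dt$ would produce a squared logarithm. The next theorem shows that a single logarithm suffices.

\begin{theorem}\label{thm:lp}
In the setting of Theorem~\ref{thm:tail}, suppose that $\beta_\alpha<\infty$. With probability at least $1-\delta$, \eqref{tail} holds and, simultaneously for all $p$,
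\begin{equation}\label{lp}
\|\hat M-M^*\|_{p,\Pi}^p\le
\begin{cases}
C_p\,\eps^{p/4},&1\le p<4,\\
C(2\alpha)^{p-4}\,\eps\Lambda,&4\le p<\infty .
\end{cases}
\end{equation}
On the same event, for every $\mu\ge1$ and every distribution $\Pi'=\{\pi'_{kl}\}$ with $\pi'_{kl}\le\mu\pi_{kl}$ for all $k,l$,
\begin{equation}\label{shift}
\|\hat M-M^*\|_{2,\Pi'}^2\le C\sqrt{\mu\log(e\mu)\,\eps}.
\end{equation}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item[(i)] For every $p<4$, \eqref{lp} gives
\[
\|\hat M-M^*\|_{p,\Pi}^2\le C_p\sqrt{\beta_\alpha}\bigg\{R\sqrt{\frac dn}+\alpha\sqrt{\frac{\log(1/\delta)}n}\bigg\}.
\]
Since $v\le1/4$, we have $L_\alpha^2\beta_\alpha\ge4$ and $U_\alpha\ge\log4$. Also $\alpha^2\le3\beta_\alpha$. So the case $p=2$ already shows that $\hat M$ satisfies \eqref{cz}, with $\sqrt{\beta_\alpha}$ in place of $\beta_\alpha L_\alpha$.
\item[(ii)] If $\pi_{kl}\ge1/(\mu d_1d_2)$ for all $k,l$, we may take $\Pi'$ uniform in \eqref{shift}. The factor $\mu$ in the bound on $\|\hat M_{\max}-M^*\|_F^2/(d_1d_2)$ in \cite[Remark 3.1]{CZ} is then replaced by $\sqrt{\mu\log(e\mu)}$. We may also take for $\Pi'$ the conditional distribution on any set of entries of mass at least $1/\mu$, even one chosen after seeing the data.
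\item[(iii)] The right sides of \eqref{tail} and \eqref{lp} are concave and increasing in $\log(1/\delta)$. Integrating over $\delta$ shows that they bound the corresponding expectations when $\delta=1/e$. In particular, $\e\,\Pi(|\hat M-M^*|>10t)\le C\Psi(z(t))$.
\end{enumerate}
\end{remark}

\subsection{Information-theoretic lower bounds}

The tail bound is optimal at every level and for every link, up to absolute constant factors in the level and in the mass. The infima below are over all estimates, which may use $\Pi$ and the loss.

\begin{theorem}\label{thm:low}
Suppose that Condition M holds, $R\ge2\alpha$, $d_1\wedge d_2\ge16$ and $n\le d_1d_2$. For uniform $\Pi$ and every $0<t\le\alpha/2$,
\[
\inf_{\tilde M}\sup_{M^*\in K_{\max}}\e\,\Pi\big(|\tilde M-M^*|\ge t/2\big)\ge c\,\Psi\big(z(t)\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $F,R,\alpha,d_1,d_2,n$ be as in Theorem~\ref{thm:low}, with $\beta_\alpha<\infty$ and $\zeta\le1$. Up to factors depending only on $p$ and $\beta_\alpha/\alpha^2$,
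\[
\sup_\Pi\,\inf_{\tilde M}\sup_{M^*\in K_{\max}}\e\|\tilde M-M^*\|_{p,\Pi}^p\asymp
\begin{cases}
\alpha^p\zeta^{p/4},&1\le p<4,\\
\alpha^p\zeta\log(e+1/\zeta),&4\le p<\infty .
\end{cases}
\]
The single estimate \eqref{est} attains all these rates.
\end{corollary}

The upper bounds in the corollary follow from Remark 3.1(iii). For the lower bounds, Theorem~\ref{thm:low} shows that the risk is at least $c(t/2)^p\Psi(z(t))$, and Lemma~\ref{lem:link}(ii) gives $z(t)\ge\zeta\alpha^4/(3t^4)$. It remains to take $t=\alpha\zeta^{1/4}/2$ for $p<4$ and $t=\alpha/2$ for $p\ge4$.

\subsection{Comparison to prior work}

We first show that Theorems~\ref{thm:tail} and \ref{thm:lp} cannot be obtained from a finer analysis of the estimate of \cite{CZ}.

\begin{proposition}\label{prop:mle}
Let $F$ be logistic, $\alpha=1$ and $R=2$. For each of the following statements there is a sequence of problems, with $M^*\in K_{\max}$ of rank one, $n\le d_1d_2$ and $n/d\to\infty$, along which it holds for every maximizer $\hat M_{\max}$ of the likelihood over $K_{\max}$, with probability tending to one.
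\begin{enumerate}
\item[\rm(i)] $\Pi$ is uniform and $\Pi(|\hat M_{\max}-M^*|>1/2)\ge c\sqrt{d/n}$.
\item[\rm(ii)] $\min_{k,l}\pi_{kl}\ge1/(\mu d_1d_2)$ with $\mu\le C\sqrt{n/d}$, and $\|\hat M_{\max}-M^*\|_F^2/(d_1d_2)\ge1/48$.
\end{enumerate}
\end{proposition}

By (i), $\hat M_{\max}$ misses the rate of Corollary~\ref{cor} by a power of $n/d$ for every $p>2$. In (ii) it is inconsistent in the normalized Frobenius norm, while $\hat M$ is consistent by \eqref{shift}. Ma, Pathak and Wainwright (2023) found a similar failure of norm-constrained least squares in kernel regression under covariate shift.

Under uniform sampling, $K_{\max}$ and $K_*$ have the same minimax rate for squared loss \cite{CZ,DP}. The next result separates them for every $p>2$.

\begin{proposition}\label{prop:trace}
In the setting of Theorem~\ref{thm:low},
\[
\inf_{\tilde M}\sup_{M^*\in K_*}\e\,\Pi\big(|\tilde M-M^*|\ge t/2\big)\ge c\big(1\wedge\sqrt{z(t)}\big).
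\]
In particular, if $\zeta\le1$, the minimax risk over $K_*$ for the loss $\|\cdot\|_{p,\Pi}^p$ is at least $c(\alpha/4)^p\sqrt\zeta$.
\end{proposition}

Later work on 1-bit completion obtained faster squared-loss rates by assuming exact low rank and restricting the sampling design \cite{Laf,Klo,BJ}. Those results do not cover $K_{\max}$ with arbitrary $\Pi$. Ghadermarzy, Plan and Yilmaz (2018) extended the max-norm approach to tensors. For unquantized data, Wang {\it et al.} (2021) obtained a Frobenius bound that scales as $\sqrt\mu$, up to a logarithm of the dimension. Their method is convex, and its weights are designed for the uniform target distribution.

The closest precursor of Theorem~\ref{thm:tail} known to us is the disagreement-based regression of Amortila, Cao and Krishnamurthy (2024), which compares two candidates only where they differ by at least $t$. For a finite bounded class $\mathcal F$ containing a function uniformly within $t/3$ of the truth, they show that errors of at least $4t/3$ have mass $O(\log(2|\mathcal F|/\delta)/(nt^2))$. Applied to an $\ell_\infty$-net of $K_{\max}$ and a fixed bi-Lipschitz link, this gives the order $R^2d\log d/(nt^4)$ at one level $t$ chosen in advance. The exponent in \eqref{tail2} can thus be anticipated from their work. That bound is vacuous for $n\ll R^2d\log d$, however, and does not imply \eqref{cz}. Our results have no logarithm of the dimension, hold at all levels at once and for every monotone link, and are matched by lower bounds, including at $p=4$.

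Several ingredients of the proofs are borrowed. Estimation by tests goes back to Le Cam and Birg\'e; see \cite{Bir}. The approximation \eqref{maurey} is Maurey's \cite{Pis}. It was used for margin bounds in \cite{SFBL} and combined with relative entropy in \cite{LSM}. The encoding behind $\nu_j''$ is the multiplicative weights argument, as in \cite{HR}. Burstein, Iosevich and Krause \cite{BIK1,BIK2} recently applied such entropic descent, also in hierarchical form, to restricted isometry and related problems. The prior in our lower bound is a matrix version of the sparse priors of Donoho and Johnstone (1994).

\section{Computational Considerations}\label{sec:comp}

The criterion \eqref{est} averages over exponentially many subsets. The following heuristic suggests that this cost is hard to avoid. It is not a proof and is not used elsewhere.

Take $d_1=d_2$ and uniform sampling. Assign the rows and columns at random to $m$ classes, and let $M^*_{k,l}=\alpha$ if the classes of $k$ and $l$ agree and $M^*_{k,l}=0$ otherwise. Then $\|M^*\|_{\max}\le\alpha$ for every $m$. An estimate that errs by more than $\alpha/3$ on only a fraction $o(1/m)$ of the entries recovers most of the block structure. By Theorem~\ref{thm:tail} this is possible once $n/d\gg m\log m$. The Kesten--Stigum threshold, in contrast, lies at $n/d\asymp m^2$. For the ordinary block model with $m\ll\sqrt d$ there is low-degree evidence that efficient recovery below this threshold is impossible \cite{CMSW}. We therefore do not expect a polynomial time method to attain \eqref{tail} over all of $K_{\max}$.

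\section{Discussion}\label{sec:disc}

Over a max-norm ball, the squared-loss rate $R\sqrt{d/n}$ is forced by small errors spread over most entries. Large errors can be confined to a fraction close to $R^2d/n$, whatever the sampling distribution. This is impossible over a trace-norm ball, whose norm budget can be concentrated on a few rows. Two questions remain open here. One is to prove a computational lower bound along the lines of Section~\ref{sec:comp}. The other is to find natural subclasses of $K_{\max}$ on which \eqref{tail} can be attained efficiently under arbitrary sampling.

\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:tail}}

Write $\Delta=M^*-\hat M$ and $\Delta_s=\Delta_{X_s}$, and let $\Pi_n$ be the empirical distribution of the locations. The proof bounds the mass of large errors by the cost, relative to $\nu_j$, of describing where they lie in the sample.

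\begin{definition}
Let $Q$ be a distribution on $\{-1,0,1\}^n$, and put $a_s=Q(g_s=1)$ and $b_s=Q(g_s=-1)$. We call $Q$ a {\it sketch of $\Delta$ at level $j$} if, for every $s\in[n]$,
\begin{enumerate}
\item[(S1)] $(a_s-b_s)\Delta_s\ge0$;
\item[(S2)] $a_s\le\eta_j$ if $\Delta_s\le t_j$, and $b_s\le\eta_j$ if $\Delta_s\ge-t_j$;
\item[(S3)] $a_s+b_s\ge1/2$ if $|\Delta_s|>3t_j$.
\end{enumerate}
\end{definition}

For any realization of the data, take $q$ as in \eqref{groth}. Let $N^{(j)}$ be the matrix \eqref{maurey} with the $A_i$ drawn independently from $q$. By Hoeffding's inequality, at every location $x$,
\begin{equation}\label{hoeff}
\p_q\big\{\pm(N^{(j)}_x-\Delta_x)\ge t_j\big\}\le\exp\{-k_jt_j^2/(2B^2)\}\le\eta_j\le1/4 ,
\end{equation}
where $\p_q$ refers to the $A_i$ only.

\begin{lemma}\label{lem:key}
Let $u_j=\log(2^{j+2}/\delta)$. With probability at least $1-\delta$, for every $j\in\J$ and every sketch $Q$ of $\Delta$ at level $j$,
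\begin{equation}\label{key}
\Pi(|\Delta|>5t_j)\le C\bigg\{\frac{\KL(Q\|\nu_j)+u_j}{n\,h(t_j)}+\eta_j+\frac{k_jd}n\bigg\}.
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$ when only one level is involved.

\medskip\noindent{\it Step 1: the residuals.}
In this step all expectations are conditional on the locations. By \eqref{resid},
\[
\psi(1,\cdot)=(1-F)\wedge\tau\sqrt{\frac{1-F}{F}}\in[0,1],\qquad
\psi(-1,\cdot)=-\bigg(F\wedge\tau\sqrt{\frac F{1-F}}\bigg)\in[-1,0].
\]
Both functions are decreasing. The variable $\xi_s=\psi(Y_s,M^*_{X_s})$ satisfies $|\xi_s|\le1$, $\e\xi_s=0$ and $\e\xi_s^2\le\tau^2$. Whenever the shifted argument lies in $[-\alpha,\alpha]$, define
\[
W_s^+=\psi(Y_s,M^*_{X_s}-t)-\xi_s,\qquad W_s^-=\xi_s-\psi(Y_s,M^*_{X_s}+t).
\]
These variables lie in $[0,1]$, and by Lemma~\ref{lem:link}(i) their means are at least $\tau^2$. Set $Z_s^\pm=\tau^2W_s^\pm/\e W_s^\pm\le W_s^\pm$ if $W_s^\pm$ is defined, and $Z_s^\pm=\tau^2$ otherwise. In both cases $0\le Z_s^\pm\le1$, $\e Z_s^\pm=\tau^2$ and $\e(Z_s^\pm)^2\le\tau^2$. Put
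\[
V(g)=\sum_{s=1}^n\big(g_s\xi_s+\one\{g_s=1\}Z_s^++\one\{g_s=-1\}Z_s^-\big),\qquad
\Sigma=\sum_{s=1}^n(Z_s^++Z_s^-).
\]
Neither quantity involves $\hat M$. For fixed $g$ the summands of $V(g)$ are independent. Each summand with $g_s\ne0$ is at least $-1$, has mean $\tau^2$, and has second moment at most $4\tau^2$.

\medskip\noindent{\it Step 2: the good event.}
By Step 1 and \eqref{mgf}, each of
\[
T_j(M^*),\qquad
E_j=\e_{g\sim\nu}\exp\Big\{-\frac{V(g)}{10}+\frac{6\tau^2}{100}\|g\|_1\Big\},\qquad
E_j'=\exp\Big\{\frac\Sigma2-2n\tau^2\Big\}
\]
has mean at most one. Let $E_j''$ be the average of
\[
\exp\big\{\tfrac n2\Pi(|N|>4t)-n\Pi_n(|N|>4t)\big\}
\]
over all $(A_1,\dots,A_k)\in\Mpm^k$, with $N$ as in \eqref{maurey}. Its mean is also at most one, because $1-(1-e^{-1})x\le e^{-x/2}$ for $x\in[0,1]$. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{j\in\J}2^{-j}\{T_j(M^*)+E_j+E_j'+E_j''\}\le4/\delta .
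\]
We work on this event, and the rest of the proof is deterministic. Since $M^*$ is feasible in \eqref{est}, all of $T_j(\hat M)$, $E_j$, $E_j'$ and $E_j''$ are at most $e^{u_j}$.

\medskip\noindent{\it Step 3: errors on the sample.}
Let $D_s=\psi(Y_s,\hat M_{X_s})-\xi_s$. We claim that
\begin{equation}\label{pointwise}
(a_s-b_s)D_s\ge(a_s-\eta)Z_s^++(b_s-\eta)Z_s^- .
\end{equation}
By monotonicity, $D_s$ has the sign of $\Delta_s$ and vanishes if $\Delta_s=0$. So the left side is nonnegative by (S1). If $|\Delta_s|\le t$, the right side is nonpositive by (S2). If $\Delta_s>t$, then $-\alpha\le\hat M_{X_s}<M^*_{X_s}-t$, so $D_s\ge W_s^+\ge Z_s^+$. In this case $a_s\ge b_s$ and $b_s\le\eta$, which gives \eqref{pointwise}. The case $\Delta_s<-t$ is symmetric.

Summing \eqref{pointwise} yields $\e_Q\sum_sg_s\psi(Y_s,\hat M_{X_s})\ge\e_QV-\eta\Sigma$. Now apply \eqref{dv} to $T_j(\hat M)$ and to $E_j$:
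\begin{align*}
u+\KL(Q\|\nu)&\ge\frac{\e_QV-\eta\Sigma}{10}-\frac{\tau^2}{100}\e_Q\|g\|_1,\\
u+\KL(Q\|\nu)&\ge-\frac{\e_QV}{10}+\frac{6\tau^2}{100}\e_Q\|g\|_1 .
\end{align*}
Add these inequalities. The bound on $E_j'$ gives $\Sigma\le4n\tau^2+2u$, so
\[
\frac{\tau^2}{20}\e_Q\|g\|_1\le2\KL(Q\|\nu)+3u+\frac25\eta n\tau^2 .
\]
By (S3), $\e_Q\|g\|_1\ge\frac n2\Pi_n(|\Delta|>3t)$. Hence
\begin{equation}\label{emp}
\Pi_n(|\Delta|>3t)\le\frac{80\KL(Q\|\nu)+120u}{n\tau^2}+16\eta .
\end{equation}

\noindent{\it Step 4: from the sample to $\Pi$.}
Since $E_j''\le e^u$ and $|\Mpm|^k\le e^{kd}$, every matrix $N$ of the form \eqref{maurey} satisfies
\[
\tfrac12\Pi(|N|>4t)\le\Pi_n(|N|>4t)+(kd+u)/n .
\]
Average this inequality over $N=N^{(j)}$. By \eqref{hoeff}, $\p_q(|N^{(j)}_x|>4t)$ is at least $1/2$ if $|\Delta_x|>5t$, and at most $2\eta$ if $|\Delta_x|\le3t$. Therefore
\[
\tfrac14\Pi(|\Delta|>5t)\le\Pi_n(|\Delta|>3t)+2\eta+(kd+u)/n .
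\]
Together with \eqref{emp} and $\tau^2=h(t)/2\le1$, this proves \eqref{key}.
\end{proof}

To prove the theorem, let $Q$ be the law of $\sigma_j(N^{(j)})$ under $\p_q$. Conditions (S2) and (S3) follow from \eqref{hoeff}. For (S1), note that $N^{(j)}_x$ is a positive multiple of a sum of i.i.d.\ signs with mean $\Delta_x/B$. It therefore stochastically dominates $-N^{(j)}_x$ if $\Delta_x\ge0$, and the reverse holds if $\Delta_x\le0$. So $Q$ is a sketch. By the data processing inequality,
\[
\KL(Q\|\nu_j)\le\log2+\KL(Q\|\nu_j')\le\log2+k_j\log|\Mpm|\le k_jd .
\]
Next, $4/z\le(1+1/z)^2$ and $j+2\le4^j=\alpha^2/t_j^2$, so
\begin{equation}\label{kj}
k_j\le C\frac{R^2}{t_j^2}\log\Big(1+\frac1{z(t_j)}\Big),\qquad
u_j\le\frac{R^2d+\alpha^2\log(1/\delta)}{t_j^2}.
\end{equation}
Thus the right side of \eqref{key} is at most $C\{\Psi(z(t_j))+z_\delta(t_j)\}$. The left side is at most one, so \eqref{psi} gives
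\[
\Pi(|\Delta|>5t_j)\le C\Psi(z_\delta(t_j)),\qquad j\in\J .
\]
This also holds for positive $j\notin\J$, because then $\Psi(z_\delta(t_j))\ge\log2$.

If $t\ge\alpha/5$, the left side of \eqref{tail} is zero. Otherwise choose $j\ge1$ with $t\le t_j<2t$. Then $5t_j<10t$ and $z_\delta(t_j)\le z_\delta(t)$, and \eqref{tail} follows. \qed

\subsection{Proof of Theorem \ref{thm:lp}}

We remain on the event of Lemma~\ref{lem:key}. For $p<4$, \eqref{tail2} gives
\[
\|\Delta\|_{p,\Pi}^p\le C\int_0^\infty pt^{p-1}\Psi(\eps/t^4)\,dt
=C\eps^{p/4}\int_0^\infty px^{p-1}\Psi(x^{-4})\,dx=C_p\eps^{p/4}.
\]
For \eqref{shift}, put $L=\mu\log(e\mu)$ and $t_*=(L\eps)^{1/4}$. Then
\[
\|\Delta\|_{2,\Pi'}^2\le t_*^2+C\mu\int_{t_*}^\infty t\,\Psi(\eps/t^4)\,dt
=t_*^2\bigg\{1+\frac{C\mu}L\int_1^\infty\frac{\log(1+Lx^4)}{x^3}\,dx\bigg\}\le Ct_*^2 .
\]

Since $\|\Delta\|_\infty\le2\alpha$, only $p=4$ remains. For this we need sketches whose costs share one budget across all levels.

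\begin{lemma}\label{lem:budget}
There are sketches $Q_j$ of $\Delta$ at the levels $j\in\J$ such that
\[
\sum_{j\in\J}t_j^2\,\KL(Q_j\|\nu_j)\le CR^2d\Lambda .
\]
\end{lemma}

\begin{proof}
Start from $\theta=0$ and go through the levels in increasing order of $j$, never resetting $\theta$. At level $j$, as long as some $s$ has $|\Delta_s-N^\theta_{X_s}|>t_j$, choose one such $s$ and add $\gamma=(t_j/B)\,{\rm sign}(\Delta_s-N^\theta_{X_s})$ to $\theta_s$. By Hoeffding's lemma and \eqref{groth}, this update changes $\KL(q\|q_\theta)$ by
\[
-\gamma\,\e_qA_{X_s}+\log\e_{q_\theta}e^{\gamma A_{X_s}}
\le-\frac\gamma B(\Delta_s-N^\theta_{X_s})+\frac{\gamma^2}2\le-\frac{t_j^2}{2B^2}.
\]
The divergence starts below $d$ and stays nonnegative. Hence the number $m_j$ of updates at level $j$ is finite, and
\begin{equation}\label{budget}
\sum_{j\in\J}m_jt_j^2\le2B^2d .
\end{equation}

At the end of level $j$ we have $\theta=B^{-1}\sum_{i\le j}t_iw^{(i)}$, where $w^{(i)}\in\mathbb Z^n$ and $\|w^{(i)}\|_1\le m_i$. Moreover $|\Delta_s-N^\theta_{X_s}|\le t_j$ for every $s$. Let $Q_j$ be the point mass at $g=\sigma_j(N^\theta)$. If $g_s=\pm1$, then $\pm\Delta_s>t_j$. If $|\Delta_s|>3t_j$, then $g_s\ne0$. So $Q_j$ is a sketch.

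Recall that $\omega=e^{-\Lambda}\le\zeta\wedge e^{-1}$, which gives $\log\frac{1+\omega}{1-\omega}\le3\omega\le3\zeta$. By the definition of $\nu_j''$,
\[
\KL(Q_j\|\nu_j)=-\log\nu_j(\{g\})\le\log2+\sum_{i\le j}(m_i\Lambda+3n\zeta).
\]
Multiply by $t_j^2$ and sum. Since $\sum_{j\ge i}t_j^2=4t_i^2/3$ and $n\zeta\alpha^2=R^2d$, the lemma follows from \eqref{budget}.
\end{proof}

Let $\eps_0=\beta_\alpha R^2d/n\le\eps$ and $\J_0=\{j\ge1:t_j^4\ge8\eps_0\}$. Lemma~\ref{lem:link}(ii) gives $z(t_j)\le8\eps_0/t_j^4$, so $\J_0\subset\J$. It also gives $\alpha^4/(8\eps_0)\le1/\zeta$, so $|\J_0|\le\Lambda$. Each nonzero entry of $\Delta$ has absolute value in $(5t_j,10t_j]$ for some $j\ge1$. Consequently
\[
\|\Delta\|_{4,\Pi}^4\le C\eps_0+C\sum_{j\in\J_0}t_j^4\,\Pi(|\Delta|>5t_j).
\]
Apply \eqref{key} with the sketches of Lemma~\ref{lem:budget}. Its three terms contribute
\begin{align*}
\sum_{j\in\J_0}t_j^4\,\frac{\KL(Q_j\|\nu_j)+u_j}{n\,h(t_j)}
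&\le\frac{8\beta_\alpha}n\sum_{j\in\J_0}t_j^2\{\KL(Q_j\|\nu_j)+u_j\}\le C\eps\Lambda,\\
\sum_{j\in\J_0}t_j^4\eta_j&\le2\eps_0|\J_0|\le2\eps_0\Lambda,\\
\sum_{j\in\J_0}t_j^4\,\frac{k_jd}n&\le C\frac{R^2d\Lambda}n\sum_{j\ge1}t_j^2\le C\eps_0\Lambda .
\end{align*}
The first line uses $\sum_jt_j^2u_j\le C\alpha^2\{1+\log(1/\delta)\}$. The third uses \eqref{kj}, $z(t_j)\ge\zeta$ and $\alpha^2\le3\beta_\alpha$. Hence $\|\Delta\|_{4,\Pi}^4\le C\eps\Lambda$. \qed

\subsection{Proofs of Theorem \ref{thm:low} and Proposition \ref{prop:trace}}

After transposing if necessary, assume $d_1\le d_2$. Take $x_0,x_1$ from Lemma~\ref{lem:link}(iii), and put
\[
\kappa=\frac{5n\,h(t)}{d_1d_2}\le1,\qquad y=\frac{R^2}{t^2\kappa d_1}.
\]
Then $z(t)\le10y$. Also $y\ge16/d_1$, because $R\ge4t$.

\medskip\noindent{\it The prior.}
Let $r,w\ge1$ and $m\ge16$ be integers with
\begin{equation}\label{rmw}
rmw\le d_1,\qquad w\kappa\le\tfrac12\log m .
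\end{equation}
Choose disjoint sets $I_{a,b}$ of $w$ rows each, for $a\in[r]$ and $b\in[m]$. Draw independent uniform indices $b(a,l)\in[m]$ for $a\in[r]$ and $l\in[d_2]$. Let $H_{k,l}=1$ if $k\in I_{a,b(a,l)}$ for some $a$, and $H_{k,l}=0$ otherwise. Set
\[
M^*_{k,l}=x_0+(x_1-x_0)H_{k,l}\in[-\alpha,\alpha].
\]
We have $H=UV^T$ with $U_{k,(a,b)}=\one\{k\in I_{a,b}\}$ and $V_{l,(a,b)}=\one\{b(a,l)=b\}$. The matrix $U$ contains $rmw$ ones, at most one per row, and each row of $V$ contains $r$ ones. Therefore
\begin{equation}\label{norms}
\|M^*\|_{\max}\le\alpha+t\sqrt r,\qquad \|M^*\|_*\le\alpha\sqrt{d_1d_2}+tr\sqrt{mwd_2}.
\end{equation}

Fix $(a,l)$ and condition on all the other indices. Compare the law of the data with the law obtained by setting the whole block $(\bigcup_bI_{a,b})\times\{l\}$ equal to $x_0$. The two matrices differ in $w$ entries. The Kullback--Leibler divergence between two Bernoulli laws is at most their $\chi^2$ divergence, so the divergence between the two laws of the data is at most $w\kappa$. This also bounds the mutual information between $b(a,l)$ and the data. By Fano's inequality, any guess of $b(a,l)$ is wrong with probability at least
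\[
1-\frac{w\kappa+\log2}{\log m}\ge\frac14 .
\]

Given an estimate $\tilde M$, round its entries in this block to the nearer of $x_0$ and $x_1$. Guess the index whose pattern is closest in Hamming distance. Two patterns differ in $2w$ entries, so the guess is right whenever fewer than $w$ entries of the block have error at least $t/2$. Summing over the $rd_2$ disjoint blocks gives, on average over the prior,
\begin{equation}\label{bayes}
\e\,\Pi\big(|\tilde M-M^*|\ge t/2\big)\ge\frac{rw}{4d_1}.
\end{equation}

\noindent{\it The max-norm ball.}
Let $m=16\vee\lceil y^{-1/2}\rceil\le d_1$ and $D=\lfloor d_1/m\rfloor$. Define the positive integers
\[
w_0=\Big\lfloor\frac{\log m}{2\kappa}\Big\rfloor,\qquad
r_0=\Big\lfloor\frac{R^2}{4t^2}\Big\rfloor,\qquad
w=w_0\wedge D,\qquad r=r_0\wedge\lfloor D/w\rfloor .
\]
Then \eqref{rmw} holds, and $M^*\in K_{\max}$ by \eqref{norms}. Either $r=\lfloor D/w\rfloor$, in which case $rw\ge D/2$, or else $r=r_0$ and $w=w_0$. Thus
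\[
\frac{rw}{d_1}\ge\min\Big\{\frac1{4m},\ \frac{y\log m}{32}\Big\}\ge c\Psi(y)\ge c\Psi(z(t)).
\]
Here we used $m^4\ge1+1/y$, $1/m\ge c(1\wedge\sqrt y)$ and \eqref{psi}. With \eqref{bayes}, this proves Theorem~\ref{thm:low}.

\medskip\noindent{\it The trace-norm ball.}
Let $m=16$ and $D=\lfloor d_1/16\rfloor$. Define the positive integers
\[
w=\lfloor1/\kappa\rfloor\wedge D,\qquad
r_0=\Big\lfloor\frac R{8t}\sqrt{\frac{d_1}w}\Big\rfloor,\qquad r=r_0\wedge\lfloor D/w\rfloor .
\]
Again \eqref{rmw} holds, and $M^*\in K_*$ by \eqref{norms}. Either $rw\ge D/2\ge d_1/64$, or else $r=r_0$ and $w=\lfloor1/\kappa\rfloor$. In the second case
\[
\frac{rw}{d_1}\ge\frac R{16t}\sqrt{\frac w{d_1}}\ge c\sqrt y .
\]
So \eqref{bayes} gives the first claim of Proposition~\ref{prop:trace}. The second follows on taking $t=\alpha/2$, since $z(\alpha/2)\ge\zeta$. \qed

\subsection{Proof of Proposition \ref{prop:mle}}

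Fix a large integer $a$, and let $m=10^4a^2$ and $m'\in\{a,m\}$. The matrix $M^*$ has $m$ ordinary rows with all entries $0$, and $m'$ special rows with all entries $1$. Take $n=(m+a)d_2\le d_1d_2$. Let $\pi_{kl}=1/n$ on the ordinary rows and $\pi_{kl}=a/(m'n)$ on the special rows. We first let $d_2\to\infty$ with $a$ fixed.

For an ordinary row $k$, let $n_{kl}$ be the number of observations at $(k,l)$, and let $G_{k,l}$ be the sum of their labels. Write $G_l\in\br^m$ for the $l$-th column of $G$. In any two fixed columns, the pairs $(n_{kl},G_{k,l})$ converge jointly in law to independent copies of a Poisson$(1)$ count and a sum of that many fair signs. All their moments stay bounded. The columns are exchangeable. By Chebyshev's inequality, the average over columns of a function of polynomial growth therefore converges in probability to its mean under the Poisson law. In particular,
\[
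GG^T/d_2\to I_m\qquad\mbox{and}\qquad G\one/d_2\to0
\]
in probability, where $\one$ is the vector of ones. The number of observations in special rows is $(a+o_P(1))d_2$.

Twice the log-likelihood ratio of $M$ to the zero matrix is
\[
\mathcal L(M)=\sum_{s=1}^n\big\{Y_sM_{X_s}-2\log\cosh(M_{X_s}/2)\big\}.
\]
For $M\in K_{\max}$, write $M_{k,l}=\langle u_k,v_l\rangle$ with $\|u_k\|_2\le1$ and $\|v_l\|_2\le2$. Let $\bar v$ be the average of the $v_l$, so that $\sum_l\|v_l-\bar v\|_2^2\le d_2(4-\|\bar v\|_2^2)$. Splitting $v_l=\bar v+(v_l-\bar v)$ and summing over the ordinary rows gives
\[
\sum_{k,l}G_{k,l}M_{k,l}\le2\|G\one\|_1+\|G\|\sqrt{md_2(4-\|\bar v\|_2^2)},
\]
where $\|G\|$ is the spectral norm. Each observation in a special row adds at most one to $\mathcal L$. Hence, uniformly in $M$,
\begin{equation}\label{mleup}
\mathcal L(M)/d_2\le\sqrt{m(4-\|\bar v\|_2^2)}+0.01\sqrt m+o_P(1).
\end{equation}

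Next we construct a competitor $M'$ that vanishes on the special rows. On the ordinary rows, its $l$-th column is $2G_l/\|G_l\|_2$ if $\|G_l\|_2>2\|G_l\|_\infty$, and zero otherwise. Its entries are at most $1$ in absolute value and its columns have norm at most $2$, so $M'\in K_{\max}$. Since $2\log\cosh(x/2)\le x^2/4$ and $\|G_l\|_\infty\le\max_kn_{kl}$,
\[
\mathcal L(M')\ge\sum_{l=1}^{d_2}\Big(2\|G_l\|_2-5\max_kn_{kl}\Big).
\]
Under the Poisson law, as $m\to\infty$, we have $\e\max_kn_{kl}=O(\log m)$. Also $\e\|G_l\|_2\ge(1-o(1))\sqrt m$, by the law of large numbers and Fatou's lemma. So for every sufficiently large $a$, $\mathcal L(M')/d_2\ge1.999\sqrt m$ with probability tending to one as $d_2\to\infty$.

Compare this with \eqref{mleup}. With probability tending to one, every maximizer satisfies $(4-\|\bar v\|_2^2)^{1/2}\ge1.988$, and hence $\|\bar v\|_2\le1/4$. Every row of $\hat M_{\max}$ then has mean $\langle u_k,\bar v\rangle\le1/4$. If a fraction $f$ of a row lies below $1/2$, then $(1-f)/2-f\le1/4$, that is, $f\ge1/6$. Thus at least one sixth of each special row has error greater than $1/2$.

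Note that $n/d\to m+a$. If $m'=a$, then $\Pi$ is uniform and these errors have mass at least $a/\{6(m+a)\}\ge c\sqrt{d/n}$. If $m'=m$, we may take $\mu=(m+a)/(2a)\le C\sqrt{n/d}$, and the normalized squared Frobenius error is at least $\frac12\cdot\frac16\cdot\frac14=\frac1{48}$. Finally let $a\to\infty$, with $d_2$ growing sufficiently fast. \qed

\subsection{Proof of Lemma \ref{lem:link}}\label{pf:link}

Let $\vartheta=\arcsin\sqrt F$, which is continuous and strictly increasing with values in $(0,\pi/2)$. For $a=\vartheta(x)$ and $b=\vartheta(x')$,
\begin{gather*}
d_H^2(F(x);F(x'))=2-2\cos(a-b),\qquad F(x)-F(x')=\sin(a-b)\sin(a+b),\\
\sqrt{v(x)}+\sqrt{v(x')}=\sin(a+b)\cos(a-b).
\end{gather*}
Let $\phi=\phi(t)$ be the least increment of $\vartheta$ over a subinterval of $[-\alpha,\alpha]$ of length $t$. Then $h(t)=2-2\cos\phi$. This gives the first assertions and $\phi^2/2\le h(t)\le\phi^2$.

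(i) We have $\sin^2(a-b)\ge1-\cos(a-b)\ge\tau^2$. Moreover, $\sin(a+b)$ is at least $|\sin(a-b)|$ and at least $\sqrt{v(x')}$.

(ii) The interval $[-\alpha,\alpha]$ contains $\lfloor2\alpha/t\rfloor\ge\alpha/t$ non-overlapping intervals of length $t$. So $\phi\le\pi t/(2\alpha)$ and $h(t)\le3t^2/\alpha^2$. If $\beta_\alpha<\infty$, then $\vartheta'=F'/(2\sqrt v)\ge1/(2\sqrt{\beta_\alpha})$, so $\phi\ge t/(2\sqrt{\beta_\alpha})$. This gives the lower bound on $h$. Taking $t=2\alpha$ gives $\alpha^2\le\pi^2\beta_\alpha/4\le3\beta_\alpha$.

(iii) Now there are at least four such intervals, so $\phi\le\pi/8$. Label the endpoints of a minimizing interval so that $v(x_0)\ge v(x_1)$. Then $\sin(a+b)\le2\sqrt{v(x_0)}/\cos\phi$. Since $\sin^2\phi\le h(t)$,
\[
\frac{\{F(x_1)-F(x_0)\}^2}{v(x_0)}\le4\tan^2\phi\le\frac{4h(t)}{\cos^2(\pi/8)}\le5h(t)\le5(\pi/8)^2<1 .
\]
This completes the proof. \qed

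\begin{thebibliography}{99}\small

\bibitem{ACK} Amortila, P., Cao, T. and Krishnamurthy, A. (2024). Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

\bibitem{BJ} Bhaskar, S. and Javanmard, A. (2015). 1-bit matrix completion under exact low-rank constraint. arXiv:1502.06689.

\bibitem{Bir} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 42}, 273--325.

\bibitem{BIK1} Burstein, W., Iosevich, A. and Krause, B. (2026). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

\bibitem{BIK2} Burstein, W., Iosevich, A. and Krause, B. (2026). A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.

\bibitem{CZ} Cai, T. T. and Zhou, W.-X. (2013). A max-norm constrained minimization approach to 1-bit matrix completion. arXiv:1309.6013.

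\bibitem{CMSW} Chin, B., Mossel, E., Sohn, Y. and Wein, A. S. (2025). Stochastic block models with many communities and the Kesten--Stigum bound. arXiv:2503.03047.

\bibitem{DP} Davenport, M. A., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. {\it Inf. Inference} {\bf 3}, 189--223. Lemma numbering follows arXiv:1209.3672.

\bibitem{DJ} Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. {\it Probab. Theory Related Fields} {\bf 99}, 277--303.

\bibitem{GPY} Ghadermarzy, N., Plan, Y. and Yilmaz, O. (2018). Learning tensors from partial binary measurements. arXiv:1804.00108.

\bibitem{HR} Hardt, M. and Rothblum, G. N. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. In {\it Proc. FOCS}.

\bibitem{Klo} Klopp, O., Lafond, J., Moulines, E. and Salmon, J. (2015). Adaptive multinomial matrix completion. {\it Electron. J. Stat.} {\bf 9}. arXiv:1408.6218.

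\bibitem{Laf} Lafond, J., Klopp, O., Moulines, E. and Salmon, J. (2014). Probabilistic low-rank matrix completion on finite alphabets. arXiv:1412.2632.

\bibitem{LSM} Langford, J., Seeger, M. and Megiddo, N. (2001). An improved predictive accuracy bound for averaging classifiers. In {\it Proc. ICML}.

\bibitem{MPW} Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. {\it Ann. Statist.} {\bf 51}. arXiv:2205.02986.

\bibitem{Pis} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem{SFBL} Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. {\it Ann. Statist.} {\bf 26}, 1651--1686.

\bibitem{SS} Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. In {\it Proc. COLT}, 545--560.

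\bibitem{WWMC} Wang, J., Wong, R. K. W., Mao, X. and Chan, K. C. G. (2021). Matrix completion with model-free weighting. arXiv:2106.05850.

\end{thebibliography}
\end{document}
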